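# Reversible Langevin Exploration on Sparse Geometric Graphs: Sharp Scaling and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized coupled representation learning rests on a reversible graph walk whose generator converges uniformly to a Langevin generator when $N\varepsilon^{d+2}/\log N\to\infty$. We determine how far the connection radius $\varepsilon$ can be lowered when the jump rates are chosen freely, subject to detailed balance with the Gibbs weights. The vertices are $N$ independent uniform points on a known compact, connected, boundaryless $d$-manifold, the potential is fixed, and errors are measured at the vertices on $C^3$ test functions. Write $\Lambda=N\varepsilon^d/\log N$.

First, for $d\le3$, uniform convergence is achievable if and only if $\Lambda\to\infty$. The optimal error has order $\Lambda^{-2/(4-d)}$ when $\Lambda$ exceeds a constant and $\varepsilon\le(\log N/N)^{2/(d+4)}$. Second, for $d\ge4$, a large constant $\Lambda$ suffices and a small one does not. Third, a large constant suffices in every dimension if detailed balance is kept but the stationary weights are free. Thus the exponent $d+2$ can always be replaced by $d$, and reversibility with the Gibbs law forces a superlogarithmic mean degree exactly in dimensions below four.

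## 1 Introduction

Learning from a manifold through local interactions requires a way to explore it. In the framework of Li et al. [9], agents walk on a random geometric graph and feed their observations to Oja's subspace rule. The walk is local, it satisfies detailed balance with asymptotically Gibbs weights, and its generator converges uniformly to that of a Langevin diffusion. The last property, Theorem 1 of [9], is proved under

$$N\varepsilon^{d+2}/\log N\to\infty. \tag{1}$$

This is the standard scale for kernels with a fixed radial profile [5, 6, 7, 13]. It gives each vertex polynomially many neighbors, whereas connectivity needs only order $\log N$.

Earlier approaches to sparser graphs relax one of the requirements. Spectral convergence holds far below Eq. 1 [1, 4], but does not control the generator at each vertex. Positive meshfree stencils are pointwise consistent but generally not symmetric [12]. Conservative meshfree schemes do not impose nonnegative rates [14]. Voronoi discretizations are reversible, with cell volumes in their stationary weights [10]. On some triangle meshes, symmetry, locality, linear precision and positivity are incompatible [16]. We therefore ask: *how sparse can the graph be if some walk on it must be both Gibbs-reversible and uniformly consistent?*

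We optimize over all jump rates, including rates that depend on the whole sample. The answer comes from comparing two quantities at a length scale $\ell\ge\varepsilon$. The sample has relative density fluctuations of order $\sqrt{\log N/(N\ell^d)}$, while a consistent reversible walk can compensate only for fluctuations of order $\varepsilon^2/\ell^2$. The two powers of $\ell$ agree at $d=4$.

To our knowledge, neither the resulting obstruction nor the matching construction has appeared before.

- **Lower bound for all reversible walks.** For $d\le3$ and radii in the range (3) below, every Gibbs-reversible generator has error at least $c\Lambda^{-2/(4-d)}$.
- **Matching construction.** In the same range, an explicit generator attains this error up to a constant.
- **Critical dimension.** For $d\ge4$, consistency is achievable when $\Lambda$ is a large constant. For $d\ge5$, the optimal error then has order $(\log N/N)^{1/d}$.

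## 2 Problem Formulation: From One Kernel to All Reversible Walks

### 2.1 Substrate and Target Diffusion

Let $\mathcal M$ be a smooth, compact, connected Riemannian manifold of dimension $d\ge1$ without boundary. Let $\mu$ be its normalized volume, and fix a smooth isometric embedding $\Phi:\mathcal M\to\mathbb R^n$. For $U\in C^3(\mathcal M)$, set

$$\mathcal Lf=\Delta_{\mathcal M}f-\langle\nabla U,\nabla f\rangle,\qquad d\pi=e^{-U}d\mu .$$

The diffusion coefficient and inverse temperature of [9] are absorbed into time and $U$. We shift $U$ so that $\pi$ has mass one.

Draw $z_1,\dots,z_N$ independently from $\mu$, and let $\varepsilon=\varepsilon_N\to0$ be deterministic. Write

$$\nu_i=\frac{e^{-U(z_i)}}{N},\qquad \nu=\sum_i\nu_i\delta_{z_i},\qquad \Lambda=\frac{N\varepsilon^d}{\log N}.$$

Unless indicated, constants depend only on $\mathcal M,\Phi,U$. This includes a sufficiently small $\lambda_0>0$ and a sufficiently large $\Lambda_0\ge1$. "With high probability" means with probability tending to one as $N\to\infty$.

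### 2.2 Admissible Generators

A generator $\mathcal L_Nf(z_i)=\sum_{j\ne i}q_{ij}[f(z_j)-f(z_i)]$ is **admissible** if

$$q_{ij}\ge0,\qquad q_{ij}=0\ \text{ when } d_{\mathcal M}(z_i,z_j)>\varepsilon,\qquad \nu_iq_{ij}=\nu_jq_{ji}. \tag{2}$$

Define

$$\operatorname{Err}(\mathcal L_N)=\sup_{\|f\|_{C^3}\le1}\max_i|\mathcal L_Nf(z_i)-\mathcal Lf(z_i)|,\qquad \mathcal E_N=\inf_{\mathcal L_N\text{ admissible}}\operatorname{Err}(\mathcal L_N).$$

For a fixed sample, $\mathcal E_N$ is non-increasing in $\varepsilon$. Let $\operatorname{Err}_2$ denote the largest error over only the test functions $\Phi_a$ and $\Phi_a\Phi_b$, $1\le a,b\le n$. Then $\operatorname{Err}_2\le C\operatorname{Err}$.

The walk of [9] is reversible for weights $m_i$ that, suitably normalized, satisfy $\max_i|m_i/\nu_i-1|\to0$. Multiplying row $i$ of any such generator by $m_i/\nu_i$ makes it admissible and preserves consistency. Requiring exact Gibbs weights therefore does not change when consistency is possible.

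For $d\le3$, our matching bounds concern the sparse range

$$\Lambda\ge\Lambda_0,\qquad \varepsilon\le(\log N/N)^{2/(d+4)}. \tag{3}$$

The second inequality is equivalent to $\varepsilon\le\Lambda^{-2/(4-d)}$.

## 3 Lower Bounds: Detailed Balance and Density Fluctuations

**Theorem 1 (Obstruction to Reversible Consistency)** *With high probability, the following hold simultaneously for all admissible generators.*

1. *If $\Lambda\le\lambda_0$, then $\operatorname{Err}_2(\mathcal L_N)\ge c$.*
2. *If $d\le3$ and Eq. 3 holds, then $\operatorname{Err}_2(\mathcal L_N)\ge c\Lambda^{-2/(4-d)}$.*
3. *In all cases, $\operatorname{Err}(\mathcal L_N)\ge c(\log N/N)^{1/d}$.*

**Proof Outline (Full proof in Appendix A).** At each vertex, apply the generator to the quadratic Taylor polynomial of a bump function $F$. Detailed balance pairs the two orientations of each edge, and their contributions cancel through third order. This bounds $\int\mathcal LF\,d\nu$, a statistic that does not depend on the rates. Among many disjoint bumps, one has a large value of this statistic.

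**Implication for Kernel Design.** Parts 1 and 2 use finitely many fixed test functions. They therefore also obstruct convergence for each fixed $f$, which is the formulation in [9].

## 4 Upper Bounds: Quadrature and Mass Correction

### 4.1 Reversibility with Free Stationary Weights

**Proposition 2 (Consistency at Logarithmic Degree)** *Let $d\ge1$ and $\Lambda\ge\Lambda_0$. With high probability, there are weights $w_i>0$, a number $\tau\asymp\varepsilon^2$, and a stochastic matrix $A$ with jumps of length at most $\varepsilon/6$, such that*

$$w_iA_{ij}=w_jA_{ji},\qquad \operatorname{Err}\big((A-I)/\tau\big)\le C\varepsilon,\qquad \max_i|\nu_i/w_i-1|\le C\Lambda^{-1/2}\le\tfrac12 .$$

**Proof Outline (Full proof in Appendix B).** We construct a symmetric nonnegative continuum kernel that is piecewise quadratic on small cells. Positive quadrature weights then transfer its action on piecewise quadratics to the sample without error.

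### 4.2 Restoring the Gibbs Law

**Theorem 3 (Gibbs-Reversible Consistency)** *With high probability,*

$$\mathcal E_N\le C\begin{cases}\Lambda^{-2/(4-d)}, & d\le3\text{ and Eq. 3 holds},\\ (\log N)^{-1/4}, & d=4\text{ and }\Lambda\ge\Lambda_0,\\ (\log N/N)^{1/d}, & d\ge5\text{ and }\Lambda\ge\Lambda_0.\end{cases}$$

**Proof Outline (Full proof in Appendix C).** For a vector $s$, the operator $(A-I)\operatorname{diag}(s)(A-I)$ is self-adjoint for $w$ and sends $f$ to approximately $\tau[(A-I)s]\,\mathcal Lf$. It can therefore change the stationary weights while preserving the limiting dynamics. We solve $(A-I)s\approx\nu/w-1$, keeping $s$ small enough for the rates to stay nonnegative. When $d=4$, we use a tensor-valued correction supplied by an endpoint Sobolev inequality.

### 4.3 Algorithmic Realization

For $d\ne4$, put $h_i=\nu_i/w_i-1$ and compute

$$s=-\sum_{t=0}^{J-1}A^th,\qquad \mathcal L_N=\frac1\tau\operatorname{diag}(w/\nu)\Big[\tfrac16(A^6-I)+(A-I)\operatorname{diag}(s)(A-I)\Big]. \tag{4}$$

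The weights $w_i$ are computed cell by cell, and $s$ needs at most $J$ rounds of neighbor averaging. Appendix C.3 specifies $J$. After this preprocessing, the agents perform a memoryless walk.

## 5 Consequences: Sharp Scaling and Averaged Representation Dynamics

**Corollary 4 (Sharp Substrate Scaling)** *For $d\le3$, $\mathcal E_N\to0$ in probability if and only if $\Lambda\to\infty$. For $d\ge4$, this convergence holds if $\Lambda\ge\Lambda_0$ and fails if $\Lambda\le\lambda_0$.*

**Proof.** The case $d\ge4$ is immediate from Theorems 1 and 3. Let $d\le3$. If $\Lambda\to\infty$, replace $\varepsilon$ by $\min\{\varepsilon,(\log N/N)^{2/(d+4)}\}$. The new $\Lambda$ still diverges, so Theorem 3 and monotonicity give convergence. If $\Lambda$ is bounded along a subsequence, enlarge $\varepsilon$ there until $\Lambda$ is a constant at least $\Lambda_0$, and apply Theorem 1(2). ∎

These walks can drive the learning rule of [9] directly. Let $X_t$ have generator $\mathcal L_N$, and put $\mathbf x_t=\Phi(X_t)$ and $\Sigma_\pi=\int\Phi\Phi^\top d\pi$. For $0<\gamma\le1$, consider

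$$\dot W_t=\gamma W_t\mathbf x_t\mathbf x_t^\top(I-W_t^\top W_t),\qquad \dot{\bar W}=\bar W\Sigma_\pi(I-\bar W^\top\bar W),$$

started from the same row-orthonormal matrix.

**Proposition 5 (Averaging on the Graph)** *Fix a sample and a generator with $\operatorname{Err}(\mathcal L_N)\le\delta\le1$. For every starting vertex and $T<\infty$,*

$$\mathbb E\sup_{t\le T}\|W_{t/\gamma}-\bar W(t)\|_F\le C_T(\sqrt\gamma+\delta).$$

The proof is in Appendix D.

**Implication for Representation Learning.** For a fixed potential, the averaged flow of [9] is recovered in all the consistent regimes of Corollary 4. No relation between the limits $N\to\infty$ and $\gamma\to0$ is needed.

## 6 Discussion and Limitations

The construction uses the square-root Gibbs tilt [9, 10], positive quadrature on scattered points [11], and Nash's method for Markov kernels [3]. The vector $s$ resembles the odometer of a divisible sandpile, whose fluctuations also have critical dimension four [8]. The duality argument for $d=4$ follows Bourgain and Brezis [2] and relies on a theorem of Van Schaftingen [15].

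Our rates use the metric and the sampling law, so they do not address an unknown manifold. The potential is fixed. We do not identify the threshold constant for $d\ge4$, the optimal error for $d=4$, or the optimal error beyond Eq. 3 for $d\le3$. The lower bounds concern uniform generator convergence and do not exclude spectral or weak pathwise convergence.

## A Proof of the Lower Bounds

Identify $\mathcal M$ with $\Phi(\mathcal M)$. In this appendix, $B(u,\ell)$ is a Euclidean ball. For $u\in\mathcal M$ and small $\ell$, it has $\mu$-measure of order $\ell^d$.

Fix a smooth $F_0$, compactly supported in the open unit ball, with $F_0(y)=|y|^2/2$ for $|y|\le1/2$. Set

$$F_{u,\ell}(y)=\ell^2F_0\big((y-u)/\ell\big).$$

Then $|\mathcal LF_{u,\ell}|\le C$ on $\mathcal M$, and $\mathcal LF_{u,\ell}=d+O(\ell)$ on $\mathcal M\cap B(u,\ell/2)$.

### A.1 A Deterministic Constraint

**Lemma A.1 (Edge Cancellation)** *Let $\mathcal L_N$ be admissible and $\delta=\operatorname{Err}_2(\mathcal L_N)$. For $u\in\mathcal M$ and $\varepsilon\le\ell\le1$,*

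$$\Big|\int\mathcal LF_{u,\ell}\,d\nu\Big|\le C\Big(\delta+\frac{\varepsilon^2}{\ell^2}\Big)\nu(B(u,2\ell)).$$

**Proof.** Write $F=F_{u,\ell}$ and, using ambient derivatives,

$$T_x(y)=\nabla F(x)\cdot(y-x)+\tfrac12\nabla^2F(x)[y-x,y-x].$$

This quadratic polynomial has bounded coefficients and vanishes identically for $x\notin B(u,\ell)$. Also $T_x(x)=0$ and $\mathcal LT_x(x)=\mathcal LF(x)$. Hence

$$\sum_{i\ne j}\nu_iq_{ij}T_{z_i}(z_j)=\int\mathcal LF\,d\nu+O\big(\delta\,\nu(B(u,\ell))\big). \tag{A.1}$$

For $\phi(t)=F(x+t(y-x))$,

$$T_x(y)+T_y(x)=\tfrac12\big(\phi''(0)+\phi''(1)\big)-\int_0^1\phi''(t)\,dt .$$

The trapezoid estimate bounds this in absolute value by $\frac1{12}\|\phi^{(4)}\|_\infty\le C\ell^{-2}|x-y|^4$.

By detailed balance, the left side of Eq. A.1 equals

$$\tfrac12\sum_{i\ne j}\nu_iq_{ij}\big[T_{z_i}(z_j)+T_{z_j}(z_i)\big].$$

Every nonzero term has $|z_i-z_j|\le\varepsilon$ and $z_i\in B(u,2\ell)$. Testing on $|\cdot-z_i|^2$ gives $\sum_jq_{ij}|z_j-z_i|^2\le2d+C\delta$. Since the rates are nonnegative, the sum has absolute value at most $C(1+\delta)\varepsilon^2\ell^{-2}\nu(B(u,2\ell))$. The claim follows because $\varepsilon\le\ell$. ∎

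### A.2 A Large Fluctuation

**Lemma A.2 (Scale Inequality)** *There is $C_0$ such that the following holds for deterministic $\ell\ge\varepsilon$ with $(C_0\log N/N)^{1/d}\le\ell\le N^{-1/(d+5)}$. With high probability, every admissible generator satisfies*

$$\operatorname{Err}_2(\mathcal L_N)+\frac{\varepsilon^2}{\ell^2}\ge c\sqrt{\frac{\log N}{N\ell^d}}. \tag{A.2}$$

**Proof.** **Step 1: Independent regions.** Choose at least $c\ell^{-d}\ge cN^{1/6}$ disjoint balls $B_a=B(u_a,2\ell)$ centered on $\mathcal M$. For large $C_0$, Chernoff's inequality shows that, with high probability, all their vertex counts satisfy $n_a\asymp N\ell^d$ and $n_a\ge\log N$.

Condition on which indices fall in each ball, with counts in this range. The points are then independent and uniform in their respective regions. For a point $z$ in $B_a$, the variable $e^{-U(z)}\mathcal LF_{u_a,\ell}(z)$ is bounded and has second moment at least $c$. Its mean is zero because $\int\mathcal LF_{u_a,\ell}\,d\pi=0$.

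**Step 2: A lower bound on the upper tail.** A sum $S$ of $k\ge1$ such variables has $\mathbb ES^2\asymp k$ and $\mathbb ES^4\le Ck^2$. Hölder's inequality gives $\mathbb ES_+=\frac12\mathbb E|S|\ge c\sqrt k$. The Paley–Zygmund inequality then gives $\mathbb P(S\ge c\sqrt k)\ge p_0>0$.

Split the points of $B_a$ into $b=\lfloor c_1\log N\rfloor$ nearly equal blocks, where $c_1\le1$ is small enough that $p_0^b\ge N^{-1/12}$. With probability at least $N^{-1/12}$, every block has such a sum, and the total is at least $c\sqrt{n_ab}$.

**Step 3: Conclusion.** These events are independent across the balls. With high probability, some $a$ therefore satisfies

$$\int\mathcal LF_{u_a,\ell}\,d\nu\ge c\sqrt{\ell^d\log N/N},\qquad \nu(B_a)\le C\ell^d .$$

This event does not involve the generator. Apply Lemma A.1. ∎

### A.3 Proof of Theorem 1

**Part 1.** Take $N\ell^d=C_0\log N$. The right side of Eq. A.2 is a positive constant. For small $\lambda_0$, we have $\varepsilon\le\ell$, and $\varepsilon^2/\ell^2=(\Lambda/C_0)^{2/d}$ is less than half that constant.

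**Part 2.** Take $\ell=\kappa\varepsilon\Lambda^{1/(4-d)}$ with a constant $\kappa\ge1$. By Eq. 3, $\ell\le\kappa\sqrt\varepsilon\le N^{-1/(d+5)}$ for large $N$. Also $N\ell^d\ge C_0\log N$ if $\Lambda_0\ge C_0$. Eq. A.2 becomes

$$\operatorname{Err}_2(\mathcal L_N)\ge(c\kappa^{-d/2}-\kappa^{-2})\,\Lambda^{-2/(4-d)}.$$

Since $d<4$, the coefficient is positive for large $\kappa$.

**Part 3.** Take $N\ell^d=C_0\log N$ and condition as in Step 1 above. Consider the event that the first point of $B_a$ lies in $B(u_a,\theta\ell)$ and all its other points avoid $B(u_a,2\theta\ell)$. For a small fixed $\theta$ and large $N$, its probability is at least

$$c\theta^d(1-C\theta^d)^{C\log N}\ge N^{-1/12}.$$

Thus, with high probability, some vertex $z_i$ has no other vertex within distance $\theta\ell$. The function $F=F_{z_i,\theta\ell}$ vanishes on the whole sample, while $\mathcal LF(z_i)=d$ and $\|F\|_{C^3}\le C/\ell$. Hence $\operatorname{Err}(\mathcal L_N)\ge c\ell$. ∎

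## B A Reversible Kernel with Exact Quadrature

Put $r=\varepsilon/8$. In Appendices B and C, $f$ denotes any function with $\|f\|_{C^3}\le1$, so $\mathcal Lf$ is uniformly bounded and Lipschitz. All $O(\cdot)$ terms are uniform in $f$ and in space. Continuum kernels act by integration against $\pi$, and $\|\cdot\|_2$ is the $L^2(\pi)$ norm. A kernel has *range* $\rho$ if it vanishes on pairs at geodesic distance greater than $\rho$.

### B.1 Cells and Piecewise Polynomials

Let $0<\eta\le1/100$. Partition $\mathcal M$ into the Voronoi cells of a maximal $\eta r$-separated set. Each cell $Q$ contains the open ball of radius $\eta r/2$ about its center and lies in the closed ball of radius $\eta r$.

Let $\mathcal P_k$ consist of the functions that, on each cell, are polynomials of degree at most $k$ in normal coordinates at its center. Equivalence of norms on polynomials gives

$$\sup_Q|p|^2\le\frac C{\pi(Q)}\int_Qp^2\,d\pi\qquad(p\in\mathcal P_8), \tag{B.1}$$

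with $C$ independent of $\eta$.

Let $\Pi$ be the orthogonal projection onto $\mathcal P_2$. Its kernel vanishes between different cells and is bounded by $C/\pi(Q)$ on $Q\times Q$. Therefore $\|\Pi\|_{L^\infty\to L^\infty}\le C$, and Taylor's theorem gives $\Pi f=f+O(r^3)$.

### B.2 The Continuum Kernel

**Lemma B.1 (Piecewise Quadratic Markov Kernel)** *For a sufficiently small fixed $\eta$ and all small $r$, there are $\tau\asymp r^2$ and a symmetric kernel $K$ such that $K(x,\cdot)\in\mathcal P_2$, $K1=1$, and*

$$cr^{-d}\mathbf 1_{\{d_{\mathcal M}\le0.7r\}}\le K\le Cr^{-d}\mathbf 1_{\{d_{\mathcal M}\le1.2r\}},\qquad Kf=f+\tau\mathcal Lf+O(r^3).$$

**Proof.** Constants in this proof are independent of $\eta$.

**Step 1: A smooth kernel.** Fix a smooth radial probability density $\varphi$ on $\mathbb R^d$, positive on the open unit ball and zero outside it. We also write $\varphi$ for its radial profile. Define

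$$K_0(x,y)=\operatorname{Vol}(\mathcal M)\,r^{-d}\varphi\big(d_{\mathcal M}(x,y)/r\big)e^{(U(x)+U(y))/2},\qquad G_0f=K_0f-(K_01)f .$$

In normal coordinates $v$ at $x$, the measure $K_0(x,y)\,d\pi(y)$ is

$$r^{-d}\varphi(v/r)\big(1-\tfrac12\nabla U(x)\cdot v+O(r^2)\big)\,dv .$$

With $\tau=\frac12r^2\int v_1^2\varphi(v)\,dv$, Taylor expansion gives

$$K_01=1+O(r^2),\qquad G_0f=\tau\mathcal Lf+O(r^3). \tag{B.2}$$

**Step 2: Projection.** Put $K_1=\Pi(I+G_0)\Pi$. This operator is symmetric, has a piecewise quadratic kernel, fixes constants, and satisfies $K_1f=f+\tau\mathcal Lf+O(r^3)$.

The kernel $K_0$ is $Cr^{-d-1}$-Lipschitz, so it differs from $\Pi K_0\Pi$ by at most $C\eta r^{-d}$. The multiplication term $1-K_01$ contributes a kernel of size at most $C\eta^{-d}r^{2-d}$. For $r$ small in terms of $\eta$,

$$|K_1-K_0|\le C_1\eta r^{-d}. \tag{B.3}$$

Moreover, $K_1$ vanishes on $Q\times Q'$ when the two centers are more than $1.1r$ apart. It remains to remove possible negative values.

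**Step 3: A correction that annihilates local quadratics.** Call an ordered pair $(Q,Q')$ *long* if the distance between its centers lies in $[r/2,1.1r]$. Let $u$ be the geodesic midpoint of the centers. Let $B$ be the union of the cells whose centers are within $r/10$ of $u$.

For a polynomial $q$ of degree at most two in normal coordinates at $u$, let $\|q\|$ be its supremum norm on the ball of radius $2r$. Let $\bar q$ equal its $\pi$-average on each cell of $B$, and zero elsewhere. We have $|\bar q-q|\le C\eta\|q\|$ on $B$, and $B$ contains the ball of radius $r/20$ about $u$. For small $\eta$,

$$\int\bar q^{\,2}d\pi\ge cr^d\|q\|^2,\qquad \Big|\int_Qq\,d\pi\Big|\le C\eta^dr^d\|q\| .$$

By the Riesz representation theorem, there is $q_0$ with $\|q_0\|\le C\eta^d$ and $\int\bar q_0\bar q\,d\pi=\int_Qq\,d\pi$ for all such $q$. Since $\int\bar q_0\bar q\,d\pi=\int\bar q_0q\,d\pi$, the piecewise constant function

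$$\psi_{QQ'}=\mathbf 1_Q-\bar q_0$$

is orthogonal to all these polynomials. In particular, $\int\psi_{QQ'}f\,d\pi=O(\eta^dr^{d+3})$.

Define

$$\Xi(x,y)=\sum_{(Q,Q')\text{ long}}\psi_{QQ'}(x)\psi_{Q'Q}(y).$$

A cell has at most $C\eta^{-d}$ long partners, and a point belongs to $B$ for at most $C\eta^{-2d}$ pairs. Thus $\Xi$ is symmetric, $\Xi1=0$, and $\Xi f=O(r^{d+3})$. Expanding the products and using the same counts gives

$$\Xi=\sum_{(Q,Q')\text{ long}}\mathbf 1_{Q\times Q'}+\Xi',\qquad |\Xi'|\le C .$$

Each term of $\Xi'$ has at least one endpoint in $B$. Its range is therefore at most $(0.55+0.1+2\eta)r\le0.7r$.

**Step 4: Positivity.** Set $K=K_1+C_1\eta r^{-d}\Xi$. At distances at most $0.7r$, we have $K\ge K_0-C\eta r^{-d}\ge cr^{-d}$ for small $\eta$.

At larger distances, $\Xi'=0$. If the two cells form a long pair, Eq. B.3 gives $K\ge K_0\ge0$. Otherwise their centers are more than $1.1r$ apart, and $K=0$. The remaining properties follow from Steps 2 and 3. ∎

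From now on $\eta$ is fixed, and constants may depend on it.

### B.3 Concentration and Positive Quadrature

**Lemma B.2 (Concentration on Small Subspaces)** *Let $\Lambda\ge1$. Fix at most $N^3$ deterministic subspaces of $\mathcal P_8$, each of dimension at most $\log N$. With high probability, every $p$ in any of them satisfies*

$$\Big|\int p\,d(\nu-\pi)\Big|\le C\sqrt{\log N/N}\,\|p\|_2 .$$

**Proof.** Let $\|p\|_2=1$. The variable $e^{-U(z_1)}p(z_1)$ has mean $\int p\,d\pi$ and variance at most $C$. By Eq. B.1, it is bounded by $Cr^{-d/2}\le C\sqrt{N/\log N}$. Bernstein's inequality gives the estimate with failure probability at most $2N^{-6}$.

The unit sphere of each subspace has a $\frac12$-net of size at most $5^{\log N}\le N^2$. The norm of a linear functional is at most twice its maximum absolute value on that net. A union bound finishes the proof. ∎

**Proof of Proposition 2.** On each cell $Q$, take an $L^2(\pi)$-orthonormal basis $(e_a)$ of the polynomials of degree at most four. Apply Lemma B.2 to the functions in $\mathcal P_8$ supported on each single cell. Since $\|e_ae_b\|_2\le Cr^{-d/2}$,

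$$\int e_ae_b\,d\nu=\delta_{ab}+O(\Lambda^{-1/2}),\qquad \int e_a\,d(\pi-\nu)=O\big(\sqrt{\log N/N}\big).$$

For large $\Lambda_0$, the Gram matrix has a bounded inverse. Hence there is $p_Q\in\operatorname{span}(e_a)$ with

$$\int p_Qe_a\,d\nu=\int e_a\,d(\pi-\nu)\quad\text{for all }a,\qquad \|p_Q\|_\infty\le C\Lambda^{-1/2}.$$

For $z_i\in Q$, put $w_i=\nu_i(1+p_Q(z_i))$. These weights are positive, obey the stated bound, and satisfy

$$\sum_iw_ip(z_i)=\int p\,d\pi\qquad(p\in\mathcal P_4). \tag{B.4}$$

Define $A_{ij}=K(z_i,z_j)w_j$. This matrix is nonnegative, is reversible for $w$, and has range $1.2r\le\varepsilon/6$. By Eq. B.4,

$$(Ap)_i=Kp(z_i)\quad(p\in\mathcal P_2),\qquad (A^t)_{ij}=K^t(z_i,z_j)w_j\quad(t\ge1), \tag{B.5}$$

where $K^t$ is the iterated kernel. In particular, $A$ is stochastic. Finally, $f=\Pi f+O(r^3)$ gives, at every vertex,

$$Af=Kf+O(r^3)=f+\tau\mathcal Lf+O(r^3).\qquad∎$$

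## C Restoring the Gibbs Weights

**Roadmap.** We show that the mass defect $h=\nu/w-1$ decays under $A$, and reduce Theorem 3 to finding a small symmetric correction. We then construct that correction, first for $d\ne4$ and then for $d=4$. Constants in the intermediate estimates do not depend on $\Lambda_0$.

### C.1 Decay of the Mass Defect

**Lemma C.1** *For $t\ge1$, let $g_t(x)=\int K^t(x,y)\,d(\nu-\pi)(y)$. Then $g_t\in\mathcal P_2$ and $g_t(z_i)=(A^th)_i$. With high probability,*

$$\|g_t\|_\infty\le C\Lambda^{-1/2}t^{-d/4}\qquad(1\le t\le1/r).$$

**Proof.** The first assertions follow from the symmetry of $K$, Eqs. B.4–B.5, and $w_jh_j=\nu_j-w_j$.

As $x$ ranges over one cell, the functions $K^t(x,\cdot)$ span a deterministic subspace of $\mathcal P_2$ of bounded dimension. There are at most $Cr^{-d-1}\le N^3$ choices of cell and time. By Lemma B.2, it suffices to prove

$$a_t:=\|K^t(x,\cdot)\|_2^2\le C(r^2t)^{-d/2}\qquad(1\le t\le1/r). \tag{C.1}$$

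We use Nash's method. Put $u=K^t(x,\cdot)$, so $\|u\|_{L^1(\pi)}=1$, and define

$$\mathcal D(\rho)=\iint_{d_{\mathcal M}(y,y')\le\rho}(u(y)-u(y'))^2\,d\pi(y)\,d\pi(y') .$$

Since $K^2\ge cr^{-d}$ at distances at most $r/2$,

$$a_t-a_{t+1}=\langle u,(I-K^2)u\rangle\ge cr^{-d}\mathcal D(r/2).$$

Let $r\le\rho\le\rho_0$, where $\rho_0$ is half the injectivity radius. Divide each geodesic of length at most $\rho$ into $k=\lceil2\rho/r\rceil$ equal pieces. Cauchy–Schwarz and invariance of Liouville measure under the geodesic flow give a factor $k^2$. Rescaling the initial velocity gives a factor $k^d$. Thus

$$\mathcal D(\rho)\le C(\rho/r)^{d+2}\mathcal D(r/2).$$

Expanding the square also gives $\mathcal D(\rho)\ge c\rho^da_t-2$. Combining these estimates,

$$a_t\le C_2(\rho/r)^2(a_t-a_{t+1})+C_2\rho^{-d}.$$

Enlarge $C_2$ so that $a_t\le a_1\le C_2r^{-d}$, and choose $\rho=(2C_2/a_t)^{1/d}\ge r$. If $\rho>\rho_0$, then $a_t$ and all later terms are bounded by a constant. Otherwise $a_t-a_{t+1}\ge cr^2a_t^{1+2/d}$, and convexity gives

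$$a_{t+1}^{-2/d}\ge a_t^{-2/d}+cr^2 .$$

Iteration proves Eq. C.1. ∎

### C.2 Reduction to a Symmetric Correction

Call a matrix $E$ a **correction of size $\kappa$** if $E1=0$, $w_iE_{ij}=w_jE_{ji}$, and

$$|E_{ij}|\le\kappa r^{-d}w_j\mathbf 1_{\{d_{\mathcal M}(z_i,z_j)\le3r\}}\qquad(i\ne j).$$

**Lemma C.2** *There is $\kappa_0>0$ with the following property. If a correction of size at most $\kappa_0$ satisfies $Ef=\tau h\mathcal Lf+O(\tau\delta)$, then $\mathcal E_N\le C(r+\delta)$.*

**Proof.** Divide a geodesic of length at most $3r$ into six equal pieces, and integrate over balls of radius $r/10$ about the five intermediate points. Lemma B.1 gives $K^6\ge cr^{-d}$ at distances at most $3r$.

By Eq. B.5, the matrix $H=\frac16(A^6-I)+E$ has nonnegative off-diagonal entries for small $\kappa_0$. Its rows sum to zero, its range is at most $\varepsilon$, and it is self-adjoint for $w$. Hence $\mathcal L_N=\tau^{-1}\operatorname{diag}(w/\nu)H$ is admissible.

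Since $\mathcal Lf$ is Lipschitz,

$$(A^6-I)f=\sum_{t=0}^5A^t(A-I)f=6\tau\mathcal Lf+O(r^3).$$

Therefore $Hf=\tau(1+h)\mathcal Lf+O(r^3+\tau\delta)$. Divide by $\tau(1+h)$ and use $|h|\le1/2$. ∎

For $\|s\|_\infty\le1$, define $E_s=(A-I)\operatorname{diag}(s)(A-I)$. Its off-diagonal entries are

$$\sum_kA_{ik}s_kA_{kj}-(s_i+s_j)A_{ij},$$

so it is a correction of size $C\|s\|_\infty$. Because $\mathcal Lf$ changes by $O(r)$ over one jump,

$$E_sf=\tau(A-I)(s\mathcal Lf)+O(r^3)=\tau[(A-I)s]\,\mathcal Lf+O(r^3). \tag{C.2}$$

### C.3 Proof of Theorem 3 for $d\ne4$

For $1\le J\le1/r$, take $s=-\sum_{t=0}^{J-1}A^th$. Then $(A-I)s=h-A^Jh$. Proposition 2 and Lemma C.1 give

$$\|s\|_\infty\le C\Lambda^{-1/2}\sum_{t=1}^Jt^{-d/4},\qquad \|A^Jh\|_\infty\le C\Lambda^{-1/2}J^{-d/4}.$$

Whenever the first bound is a sufficiently small constant, Lemma C.2 yields

$$\mathcal E_N\le C\big(r+\Lambda^{-1/2}J^{-d/4}\big). \tag{C.3}$$

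**Case $d\le3$.** Take $J=\lceil\theta\Lambda^{2/(4-d)}\rceil$ with $0<\theta\le1$. Eq. 3 ensures $J\le1/r$. We have $\|s\|_\infty\le C(\theta^{1-d/4}+\Lambda^{-1/2})$, which is small for a small fixed $\theta$ and large $\Lambda_0$. Both terms in Eq. C.3 are then $O(\Lambda^{-2/(4-d)})$.

**Case $d\ge5$.** By monotonicity, reduce $\varepsilon$ until $\Lambda=\Lambda_0$. Take $J=\lfloor1/r\rfloor$. The series converges, so $\|s\|_\infty\le C\Lambda_0^{-1/2}$. Eq. C.3 gives $\mathcal E_N\le Cr\le C(\log N/N)^{1/d}$. ∎

### C.4 Proof of Theorem 3 for $d=4$

We use the following theorem of Van Schaftingen [15]. Let $\mathcal A(D)$ be a homogeneous constant-coefficient operator of order $k$ on $\mathbb R^d$, $d\ge2$, between finite-dimensional spaces. Suppose that its symbol $\mathcal A(\xi)$ is injective for every $\xi\ne0$, and that $\bigcap_{\xi\ne0}\operatorname{im}\mathcal A(\xi)=\{0\}$. Then every smooth compactly supported $u$ satisfies

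$$\|D^{k-1}u\|_{L^{d/(d-1)}}\le C\|\mathcal A(D)u\|_{L^1}.$$

**Lemma C.3 (Bounded Tensor Potential)** *For every $g\in L^2(\mathbb R^4)$, there is a tensor field $\sigma_{ij,kl}$, symmetric within each index pair and under exchange of the pairs, such that*

$$\|\sigma\|_\infty\le C\|g\|_{L^2},\qquad \sum_{i,j}\partial_{ij}\sigma_{ij,kl}=g\,\delta_{kl}\quad\text{in distributions}.$$

**Proof.** On symmetric matrix fields, let $(\mathcal Au)_{ij,kl}=\partial_{ij}u_{kl}+\partial_{kl}u_{ij}$. Identify tensors with the stated symmetries with quadratic forms on symmetric matrices $X$. The symbol sends $u$ to the form

$$X\mapsto2(\xi^\top X\xi)\langle u,X\rangle .$$

It is injective for $\xi\ne0$. A form in all its images is divisible by every linear form $\xi^\top X\xi$, and so is zero. The cited theorem and Sobolev's inequality give

$$\|u\|_{L^2}\le C\|Du\|_{L^{4/3}}\le C\|\mathcal Au\|_{L^1}.$$

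Thus $\mathcal Au\mapsto2\int g\operatorname{tr}u$ is a well-defined functional of norm at most $C\|g\|_{L^2}$ on a subspace of $L^1$. By Hahn–Banach, it is represented by a bounded field $\sigma$ with the stated symmetries. The identity $\int\langle\sigma,\mathcal Au\rangle=2\int g\operatorname{tr}u$ is the required equation. ∎

Reduce $\varepsilon$ until $\Lambda=\Lambda_0$. Put $g=g_1$ and $R=\theta(\log N)^{1/4}$, where $\theta$ is a small constant. Then $R\to\infty$ and $R^2r\to0$. By Eq. C.2, $E_{-h}$ is a correction of size $C\Lambda^{-1/2}$ with

$$E_{-h}f=\tau(h-g)\mathcal Lf+O(r^3). \tag{C.4}$$

We construct a second correction that supplies $\tau g\mathcal Lf$.

**Step 1: Local norms.** Choose a partition of unity $(\chi_\alpha)$ supported in geodesic balls of radius $Rr$ about points $u_\alpha$, with Lipschitz constants at most $C/(Rr)$. Choose it so that the concentric balls $B_\alpha$ of radius $(R+1)r$ have bounded overlap.

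If $v$ is supported in $B_\alpha$ and $\|v\|_2\le1$, then

$$\int gv\,d\pi=\int Kv\,d(\nu-\pi),\qquad \|Kv\|_2\le1 .$$

The functions $Kv$ lie in a deterministic subspace of $\mathcal P_2$ of dimension at most $CR^4\le\log N$. Lemma B.2 gives $\|g\mathbf 1_{B_\alpha}\|_2\le C\sqrt{\log N/N}$ for all $\alpha$, with high probability.

Use coordinates $y=r^{-1}\exp_{u_\alpha}^{-1}(x)$, and regard $g_\alpha=g\mathbf 1_{B_\alpha}$ as a function on $\mathbb R^4$. Then $\|g_\alpha\|_{L^2(dy)}\le C\Lambda^{-1/2}$. Lemma C.3 supplies a potential $\sigma^\alpha$ for $g_\alpha$ with $\|\sigma^\alpha\|_\infty\le C\Lambda^{-1/2}$.

**Step 2: Local symmetric operators.** In these coordinates, write $d\pi=m_\alpha(y)\,dy$. On $B_\alpha$, we have $m_\alpha(y)/m_\alpha(0)=1+O(Rr)$. Define

$$D_{ij}f=\Big(\partial_{ij}\varphi-\frac r4\delta_{ij}\nabla U(u_\alpha)\cdot\nabla\varphi\Big)*f .$$

Then $D_{ij}1=0$. On $|y|\le R$, Taylor's theorem gives $D_{ij}f=r^2M_{ij}+O(Rr^3)$, where

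$$M=\nabla^2f(u_\alpha)-\tfrac14\langle\nabla U,\nabla f\rangle(u_\alpha)\,I,\qquad \operatorname{tr}M=\mathcal Lf(u_\alpha).$$

Let $D_{ij}^*$ be the Lebesgue adjoint, and set

$$\mathcal T_\alpha f=\frac\tau{r^2}\frac{m_\alpha(0)}{m_\alpha(y)}\sum_{i,j,k,l}D_{ij}^*\big(\chi_\alpha\sigma^\alpha_{ij,kl}D_{kl}f\big),$$

extended by zero outside $B_\alpha$. The pair symmetry of $\sigma^\alpha$ makes $\mathcal T_\alpha$ self-adjoint in $L^2(\pi)$. It annihilates constants. Its kernel is bounded by $C\Lambda^{-1/2}r^{-4}$ and has range at most $2.1r$.

The operator $D_{ij}^*$ differs from convolution with $\partial_{ij}\varphi$ by $O(r)$ on $L^\infty$. Moving $\chi_\alpha$ outside this convolution costs $O(1/R)$. Also

$$\sum_{i,j}\partial_{ij}\varphi*\sigma^\alpha_{ij,kl}=\delta_{kl}\,\varphi*g_\alpha,$$

and comparing the metric with its value at $u_\alpha$ gives $\varphi*g_\alpha=K_0g+O(Rr)$ on $|y|\le R$. Since $Rr=o(1/R)$,

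$$\mathcal T_\alpha f=\tau\chi_\alpha(K_0g)\mathcal Lf+O(\tau/R)\mathbf 1_{B_\alpha}. \tag{C.5}$$

**Step 3: Assembly.** Regard $g$ as a multiplication operator. By Eq. B.2 and the argument for Eq. C.2,

$$-G_0gG_0f=\tau(g-K_0g)\mathcal Lf+O(r^3).$$

Let $\mathcal T=-G_0gG_0+\sum_\alpha\mathcal T_\alpha$. This operator is self-adjoint and annihilates constants. By Eq. C.5 and bounded overlap,

$$\mathcal Tf=\tau g\mathcal Lf+O(\tau/R).$$

It is the sum of a multiplication operator of size $C\Lambda^{-1/2}$ and a kernel of size $C\Lambda^{-1/2}r^{-4}$ and range $2.1r$. Consequently,

$$E'_{ij}=(\Pi\mathcal T\Pi)(z_i,z_j)\,w_j$$

satisfies the symmetry and size conditions for a correction of size $C\Lambda^{-1/2}$. By Eq. B.4, $E'p=\Pi\mathcal Tp$ at the vertices for every $p\in\mathcal P_2$. In particular, $E'1=0$.

Both $E'$ and $\mathcal T$ are uniformly bounded in the supremum norm, and $f=\Pi f+O(r^3)$. Moreover, $\Pi(g\mathcal Lf)=g\mathcal Lf+O(r)$ because $g\in\mathcal P_2$. Hence

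$$E'f=\Pi\mathcal Tf+O(r^3)=\tau g\mathcal Lf+O(\tau/R).$$

Together with Eq. C.4, this shows that $E=E_{-h}+E'$ satisfies the hypotheses of Lemma C.2 with $\delta=1/R$, once $\Lambda_0$ is large. Therefore $\mathcal E_N\le C(\log N)^{-1/4}$. ∎

## D Averaging on the Graph

**Proof of Proposition 5.** We apply the Poisson-corrector method used in [9] to the graph walk. Since $U\in C^3$, elliptic regularity gives a $C^3$ matrix-valued solution of

$$\mathcal L\chi=\Sigma_\pi-\Phi\Phi^\top .$$

Dynkin's formula yields

$$\int_0^t(\mathbf x_s\mathbf x_s^\top-\Sigma_\pi)\,ds=\chi(X_0)-\chi(X_t)+M_t+O(\delta t),$$

where $M$ is a martingale. For each entry $\chi_{ab}$, the predictable quadratic variation grows at rate

$$\mathcal L_N(\chi_{ab}^2)-2\chi_{ab}\mathcal L_N\chi_{ab}\le C .$$

Put $Z(t)=\gamma\int_0^{t/\gamma}(\mathbf x_s\mathbf x_s^\top-\Sigma_\pi)\,ds$. Doob's inequality gives

$$\mathbb E\sup_{t\le T}\|Z(t)\|_F\le C_T(\sqrt\gamma+\delta).$$

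The learning rule preserves row-orthonormality. Thus $V(t)=W_{t/\gamma}$ is uniformly bounded and Lipschitz, and

$$V(t)=V(0)+\int_0^tV\Sigma_\pi(I-V^\top V)\,ds+\int_0^tV\,dZ\,(I-V^\top V).$$

Integration by parts bounds the last term by $C_T\sup_{s\le T}\|Z(s)\|_F$. Subtracting the equation for $\bar W$ and applying Grönwall's inequality proves the claim. ∎
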